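\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Civility, Contact, and Equal Voice:\\ When a Feed Cannot Deliver All Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
\citet{bao} show that neutral moderation can encourage an ideological majority to post while discouraging the minority. We ask whether a better feed can restore equal posting rates. We let the platform in their model route attention freely, assuming that readers have a common attention budget, that creators of the same type are treated alike, and that toxicity is equally common in every group. Consider three goals: feeds filled with non-toxic posts, two-way exposure across ideological lines, and equal posting rates among non-toxic users. With two camps of unequal size, these goals are incompatible exactly in Bao and Liu's ``polarized creation'' region. There, combining the last two requires wasting part of the majority's attention on toxic posts or empty slots, at a rate that we determine exactly. For any finite number of viewpoints, with possibly asymmetric animosities, we give an explicit index that decides the matter. Below one, the three goals are compatible. Above one, the first and third force complete segregation, even between friendly minorities. For two tight but heterogeneous camps strictly inside the polarized region, the exposure compatible with the other two goals is, to first order, the majority's internal dispersion divided by its margin in size.

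\medskip
\noindent\textbf{Keywords:} Content Moderation, Feed Design, Echo Chambers, Spiral of Silence
\end{abstract}

\section{Introduction}

\begin{quote}
``If a majority be united by a common interest, the rights of the minority will be insecure.''

\hfill --- James Madison, \textit{The Federalist} No.~51 (1788)
\end{quote}

Social media platforms face three common demands. They should keep toxic material out of feeds. They should show people views other than their own. And they should not discourage one side from speaking, because readers infer what society thinks from what gets said \citep{noelle}.

\citet{bao} identify a conflict between the first demand and the third. In their model, creators enjoy likes and suffer from dislikes. Removing toxic posts gives the remaining posts more reach. At intermediate levels of affective polarization, which they call the \emph{polarized creation} region, extra reach rewards majority creators and punishes minority creators. As a remedy, they study a filter that removes a fixed fraction of all cross-group exposure, and find that it helps only under some conditions.

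A recommender system can do much more than this filter. It can boost minority posts among sympathetic readers, steer majority posts toward their critics, or let exposure run mostly in one direction. This raises a question: \emph{is there any feed under which a moderated platform exposes the two sides to each other and leaves them equally willing to speak?} One might expect so. The platform controls two cross-group flows and has to satisfy only one equation.

To answer the question, we keep Bao and Liu's preferences and let the reach of a post depend freely on its viewpoint, its toxicity, and the reader's viewpoint. We maintain three assumptions throughout. Every reader has the same attention budget, creators of the same type face the same prospects, and the fraction of toxic users is the same in every group. We call an outcome \emph{clean} if all attention is spent on non-toxic posts. It has \emph{parity} if non-toxic users of every viewpoint post at the same rate.

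We obtain two main results. The first is a trilemma for two camps of unequal size. Strictly inside the polarized creation region, every clean outcome with parity is a perfect echo chamber. Outside the region, a clean outcome with parity and two-way exposure exists. This is so even when animosity is stronger than anywhere in the region. The thresholds that Bao and Liu derive for one particular feed therefore mark the limits of all feeds. Inside the region, parity and contact can coexist only if the majority wastes more attention than the minority on toxic posts or empty slots, and we compute how much more.

The second result covers any finite number of viewpoints, with animosities that need not be mutual. One might expect many kinds of obstruction, arising from coalitions or from cycles of hostility. There is only one kind: a single viewpoint whose readers are hostile to all others, and whose size is at least a weighted sum of the others' sizes. The weights are explicit. If no such viewpoint exists, some clean outcome with parity shows every viewpoint to every reader. If one exceeds its threshold, a clean outcome with parity allows no contact at all, even between two minorities that like each other.

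Three extensions examine what weakens the obstruction. First, we allow small disagreements within each of two camps, strictly inside the polarized region. The largest exposure compatible with cleanliness and parity is then, to first order, the majority's internal dispersion divided by its margin in size. The minority's dispersion does not enter. Second, we add neutral users to the two camps and find the exact share needed, which is always below one third. Third, when distances are symmetric and every viewpoint's close neighbors fall short of half the population, we construct one feed that works at every level of affective polarization. The bounds in the first and third extensions do not depend on the number of viewpoints.

These results suggest that rules on toxicity, exposure diversity, and equal participation should be assessed together. Whether they can all be met depends on the user base, and in particular on how united its largest group is.

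Our work relates to three strands of literature. The first studies how platform policy shapes participation and content supply. The closest paper is \citet{bao}, from which we take the preferences, the equilibrium concept, and the two thresholds. \citet{dwork} study how moderation and personalization determine who stays in a community. \citet{chen} derive a profit-maximizing allocation of attention when creators benefit from exposure. In our setting exposure can hurt a creator, and we ask which outcomes are feasible, whatever the platform's objective.

The second strand studies diversity constraints on recommendations \citep{celis,schoeffer,baumann}. Our measure of exposure is a floor of the kind used there. \citet{borgs} show that a naive constraint places the burden of diversification on minority \emph{readers}, and design a constraint that shares it more evenly. We study the burden on \emph{creators}, and characterize when no redesign can equalize it.

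The third strand concerns the unequal incidence of contact. \citet{blau} observed that, when ties are mutual, the smaller of two groups has more intergroup contact per member. Our two-camp argument builds on this arithmetic. A feed is not mutual, however, so the platform can sometimes escape Blau's conclusion by choosing the direction of exposure. \citet{signed} show that, when attention can harm its recipient, equal exposure and equal burden generally conflict. We do not require equal exposure, and attention in our model has a source whose own creators lose it. Technically, we treat a feed as a flow in a network with gains \citep{jewell}, some of them negative, and use the classical feasibility theorems of \citet{stiemke} and \citet{gale}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} gives the main results, Section~\ref{sec:ext} the extensions, and Section~\ref{sec:concl} the implications and limitations. All proofs are in the Appendix.

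\section{Model}\label{sec:model}

A unit mass of users is divided among $n\ge2$ viewpoints, with masses $\lambda_i>0$. Every user reads and may create one post. Within each viewpoint, a fraction $x\in(0,\frac23]$ of users have the toxic type $t=T$, and the rest have the non-toxic type $t=NT$.

The number $d_{ij}\in[0,1]$ is the distance that a reader of viewpoint $i$ perceives to a post of viewpoint $j$, with $d_{ii}=0$. We assume neither symmetry nor the triangle inequality. We require only that viewpoints are distinct, in the sense that $d$ does not vanish along a directed cycle through two or more of them.

The \emph{two-camp model} has viewpoints $A$ and $B$, with $d_{AB}=d_{BA}=1$, $\lambda_A=\frac12+\delta$, $\lambda_B=\frac12-\delta$, and $\delta\in(0,\frac12)$. This is the population of \citet{bao} when each camp's share of the toxic users equals its share of the population.

\subsection{Content Consumption}

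A reader of viewpoint $i$ who sees a post of type $(j,t)$ gets utility $-\Delta+\varepsilon_r$, where
\[
\Delta=\alpha d_{ij}+(1-\alpha)\mathbf 1[t=T].
\]
Here $\alpha\in(0,1]$ is affective polarization, and $\varepsilon_r\sim U[-1,1]$ is independent of the decision to show the post. She likes the post if her utility is at least $0$ and dislikes it if her utility is at most $-\frac12$. These events have probabilities $(1-\Delta)/2$ and $(1+2\Delta)/4$.

A creator values a like at $1$ and a dislike at $\omega\in[-1,0)$. One impression is therefore worth
\[
NE_{ij}(t)=a\,e_{ij}-\tfrac12(1-\omega)(1-\alpha)\mathbf 1[t=T]\ \in\ [-\tfrac34,\tfrac12]
\]
to the creator, where
\[
a=\frac{2+\omega}{4},\qquad e_{ij}=1-\kappa d_{ij},\qquad \kappa=\frac{2\alpha(1-\omega)}{2+\omega}\in(0,4].
\]
Thus $e_{ij}\le1$ is the value of a reader from $i$ to a non-toxic creator from $j$, relative to an in-group reader.

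In the two-camp model, the polarized creation region is $\underline\alpha\le\alpha\le\bar\alpha$, where
\[
\underline\alpha=\frac{2+\omega}{(1+2\delta)(1-\omega)},\qquad
\bar\alpha=\frac{2+\omega}{(1-2\delta)(1-\omega)}.
\]
In our notation, $\alpha/\underline\alpha=\kappa\lambda_A$ and $\alpha/\bar\alpha=\kappa\lambda_B$.

\subsection{Content Creation, Moderation, and the Feed}

The platform removes a fraction $\beta\in[0,1]$ of toxic posts, so survival rates are $S(NT)=1$ and $S(T)=1-\beta$. If type $(j,t)$ posts with probability $P_c(j,t)$, the surviving volumes are
\[
V(j,NT)=(1-x)\lambda_jP_c(j,NT),\qquad V(j,T)=x(1-\beta)\lambda_jP_c(j,T).
\]
Their total is $V$, and baseline reach is $R(V)=1-V$.

A \emph{feed} is a collection of weights $\psi_{ij}(t)\ge0$. A surviving post of type $(j,t)$ receives $R(V)\psi_{ij}(t)$ impressions per reader of viewpoint $i$. The expected engagement of a creator is
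\begin{equation}\label{eq:u}
u(j,t)=S(t)R(V)\sum_i\lambda_i\psi_{ij}(t)NE_{ij}(t).
\end{equation}
She posts if $u(j,t)+\varepsilon_c>0$, where $\varepsilon_c\sim U[-1,1]$.

Bao and Liu's baseline is $\psi\equiv1$, under which each reader receives $M=VR(V)$ impressions. We take $M$ to be the reader's attention budget:
\begin{equation}\label{eq:budget}
\sum_{j,t}R(V)\psi_{ij}(t)V(j,t)\le M\qquad\text{for every }i.
\end{equation}
Their personalization filter sets $\psi_{ii}=1$ and $\psi_{ij}=1-\phi$ for $i\ne j$, so it also satisfies \eqref{eq:budget}. We put no cap on individual weights. A cap would leave our impossibility results intact, but could rule out some of our constructions.

\subsection{Equilibrium Concept}

An \emph{outcome} is a triple $(\beta,\psi,P_c)$ that satisfies \eqref{eq:budget} and the rational expectations condition
\[
P_c(j,t)=\Pr[u(j,t)+\varepsilon_c>0]\qquad\text{for all }(j,t),
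\]
and in which the non-toxic posting rates $p_j=P_c(j,NT)$ lie in $(0,1)$. The weights may come from any rule that responds to content supply, since only their equilibrium values enter.

Let $Q_{ij}=\psi_{ij}(NT)V(j,NT)/V$ be the share of the budget that readers from $i$ spend on non-toxic posts from $j$. We call $Q$ the \emph{attention matrix}. The remainder $s_i=1-\sum_jQ_{ij}$ is \emph{waste}, meaning attention that goes to toxic posts or is unused. The three goals are as follows.
\begin{enumerate}
\item \emph{Civility.} An outcome is \emph{clean} if $s_i=0$ for all $i$, so that $Q$ is row-stochastic.
\item \emph{Contact.} Its \emph{openness} is $\theta=\min_{i,j}Q_{ij}/\lambda_j$. Every reader then sees at least $\theta$ times the proportional share of every viewpoint. The outcome is \emph{segregated} if $Q_{ij}=0$ for all $i\ne j$.
\item \emph{Equal voice.} It has \emph{parity} if $p_1=\dots=p_n$. Equivalently, viewpoints have the same distribution among non-toxic posts as in the population.
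\end{enumerate}

\section{Analysis}\label{sec:analysis}

We first reduce the design problem to a question about the attention matrix. Define
\[
g_j(Q)=\frac1{\lambda_j}\sum_i\lambda_iQ_{ij}e_{ij},
\]
the normalized engagement that viewpoint $j$ receives per member. Call $Q$ \emph{balanced} if $g_j(Q)$ is the same for all $j$.

\begin{lemma}[\textbf{Attention Accounting}]\label{lem:acc}
\leavevmode
\begin{itemize}
\item[(a)] Every outcome satisfies $(1-x)\,p_j(2p_j-1)=aMg_j(Q)$ for all $j$. In particular, parity implies that $Q$ is balanced.
\item[(b)] Every balanced nonnegative matrix with row sums at most one is the attention matrix of an outcome with parity and $\beta=1$. The feed can be chosen so that its equilibrium is unique.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:acc} removes the feedback between supply and reach, leaving a linear condition.\footnote{That parity implies balance does not depend on the linear form of $R$ or on the uniform distribution of $\varepsilon_c$. It holds whenever reach is positive and equal posting rates imply equal expected engagement.} The identity matrix is balanced, so a clean outcome with parity always exists. Let $\theta^*$ denote the largest openness of such an outcome. The maximum is attained because the balanced row-stochastic matrices form a compact set.

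\begin{proposition}[\textbf{The Trilemma}]\label{prop:tri}
In the two-camp model:
\begin{itemize}
\item[(a)] If $\underline\alpha<\alpha<\bar\alpha$, every clean outcome with parity is segregated. Moreover, $p_A>p_B$ in every clean outcome that is not segregated and has cross-group reach $R(V)\psi_{ij}(NT)\le1$ for $i\neq j$.
\item[(b)] If $\alpha<\underline\alpha$ or $\alpha>\bar\alpha$, there is a clean outcome with parity and $\theta>0$, in which all readers receive the same feed.
\item[(c)] If $\alpha\in\{\underline\alpha,\bar\alpha\}$, a clean outcome with parity has exposure in at most one direction, so $\theta^*=0$.
\end{itemize}
\end{proposition}

Table~\ref{tab:inc} gives the reason. Start from segregation and move one unit of attention across the ideological line. The readers' own camp loses a friendly audience, worth $1$. When $\kappa>1$, the other camp gains a hostile audience, which costs it $\kappa-1$. Each loss is spread over the members of the camp that bears it.

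\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Direction & Loss per member of $A$ & Loss per member of $B$ & $B$ loses more iff\\
\midrule
$A$ reads $B$ & $1/\lambda_A$ & $(\kappa-1)/\lambda_B$ & $\alpha>\underline\alpha$\\
$B$ reads $A$ & $(\kappa-1)/\lambda_A$ & $1/\lambda_B$ & $\alpha<\bar\alpha$\\
\bottomrule
\end{tabular}
\caption{Who Pays for One Unit of Cross-Group Attention}\label{tab:inc}
\end{table}

When animosity is weak, the platform can shift the burden to the majority by diverting its audience. When animosity is very strong, it can do so by exposing the majority to its critics. In between, both directions cost the minority more, and so does every mixture of them.

The remaining option is to take attention away from the majority's non-toxic creators without giving it to the minority's.

\begin{proposition}[\textbf{The Price of Contact}]\label{prop:price}
In the two-camp model, let $\underline\alpha\le\alpha\le\bar\alpha$.
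\begin{itemize}
\item[(a)] For every $\beta$, every outcome with parity satisfies
\[
s_A-s_B=\frac{Q_{AB}}{\lambda_B}\Big(\frac{\alpha}{\underline\alpha}-1\Big)+\frac{Q_{BA}}{\lambda_A}\Big(1-\frac{\alpha}{\bar\alpha}\Big)\ \ge\ 2\delta\kappa\,\theta .
\]
\item[(b)] For every $\beta<1$ and every sufficiently small $\theta>0$, there is an outcome with parity and openness $\theta$ in which all attention is used, the minority sees no toxic posts, and toxic posts make up exactly $2\delta\kappa\theta$ of the majority's feed.
\item[(c)] If all attention is used and toxic posts are not amplified, that is, $\psi_{ij}(T)\le1$, then parity implies
\[
\theta\le\frac1{2\delta\kappa}\cdot\frac{V(A,T)+V(B,T)}{V}.
\]
\end{itemize}
\end{proposition}

For example, take a 70--30 split with $\omega=-1$ and $\alpha=\frac12$. Parity at openness $\frac14$ requires wasting at least a fifth of the majority's attention. Part (b) shows that toxic posts can absorb the required waste when openness is small. Part (c) shows what moderation does to a platform that fills its feeds and does not amplify toxicity. As the toxic share of surviving posts goes to zero, so does the openness compatible with equal voice.

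We now turn to an arbitrary number of viewpoints. The platform has many more options here. For instance, it can compensate one minority with the attention of a second, and recover the second's loss from a third. The following index accounts for all such schemes.

Call a viewpoint $D$ \emph{hostile} if $e_{Dj}<0$ for every $j\ne D$. For a hostile $D$ and $i,j\ne D$, define
\begin{equation}\label{eq:w}
c_j=\max\Big\{-e_{jD},\ \frac1{|e_{Dj}|}\Big\},\qquad
w_i=\max\ e_{i_0i_1}e_{i_1i_2}\cdots e_{i_{m-1}i_m}\,c_{i_m}.
\end{equation}
The second maximum is over all $m\ge0$ and all paths $i=i_0,\dots,i_m$ of distinct viewpoints that avoid $D$ and have $e_{i_ki_{k+1}}>0$ at every step. Thus $w_i\ge c_i>0$. The \emph{dominance index} is
\[
\Lambda=\max_{D\text{ hostile}}\Lambda_D,\qquad\text{where}\quad
\Lambda_D=\frac{\lambda_D}{\sum_{i\ne D}\lambda_iw_i}.
\]
We set $\Lambda=0$ if no viewpoint is hostile.

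\begin{proposition}[\textbf{Dominance Is the Only Obstruction}]\label{prop:dom}
For any number of viewpoints:
\begin{itemize}
\item[(a)] If $\Lambda<1$, then $\theta^*>0$.
\item[(b)] If $\Lambda>1$, every clean outcome with parity is segregated.
\item[(c)] If $\Lambda=1$ and $n\ge3$, then $\theta^*=0$, although some clean outcome with parity is not segregated.
\item[(d)] If $D$ is hostile, every row-stochastic $Q$ satisfies
\[
\max_{i\ne D}\big(1-g_i(Q)\big)\ \ge\ \Lambda_D\big(1-g_D(Q)\big).
\]
Equality holds, with both sides positive, for some such $Q$.
\end{itemize}
\end{proposition}

The number $c_j$ is the largest loss that direct contact can impose on $D$ per unit of loss borne by $j$. The number $w_i$ also allows $i$ to pass its attention along a chain of friendly groups, the last of which confronts $D$. Since $1-g_j$ is a group's loss per member relative to segregation, part (d) gives the index a direct meaning. Under every clean feed, some other group loses at least $\Lambda_D$ times as much per member as $D$ does.

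For two camps, $\Lambda>1$ is the condition $\underline\alpha<\alpha<\bar\alpha$. Whenever distances are symmetric, $w_i\ge1$, so $\Lambda_D>1$ requires $D$ to be a strict majority. Without symmetry, a minority can dominate. Suppose that $d_{Dj}=1$ for all $j\ne D$, that $\kappa>1$, and that the others tolerate $D$, so $e_{jD}\ge0$. Then $w_i=1/(\kappa-1)$, and $\Lambda_D>1$ exactly when $\lambda_D>1/\kappa$. This threshold can be as low as one quarter.

Part (b) also restricts pairs that do not involve the dominant group. Let $\kappa=2$, and place masses $0.7$, $0.15$, and $0.15$ at the points $0$, $0.9$, and $1$ of a line. The two minorities value each other's attention at $0.8$, yet $\Lambda>2$. A clean outcome with parity cannot let them read each other, because the platform has no way to impose a matching loss on the majority.

\section{Extension}\label{sec:ext}

Proposition~\ref{prop:dom} traces the trilemma to a group that is united, hostile to everyone else, and large. This section relaxes each feature in turn.

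\subsection{Disagreement Within the Camps}

Suppose that the viewpoints are partitioned into camps $A$ and $B$, with total masses $\lambda_A=\frac12+\delta$ and $\lambda_B=\frac12-\delta$, where $\delta\in(0,\frac12)$. Let $d_{ij}\le\eta$ within a camp and $d_{ij}\ge1-\eta$ across camps. If the majority contains two nearby viewpoints, neither is hostile, and the exact obstruction disappears. We now determine how much contact this permits.

Define the majority's \emph{dispersion} as
\[
\sigma=\frac1{\lambda_A}\max_Y\sum_{i,j\in A}Y_{ij}d_{ij},
\]
where $Y$ ranges over nonnegative matrices on $A\times A$ whose row and column sums are $(\lambda_i)_{i\in A}$. This is the largest average distance that can be obtained by matching the majority with itself. On a line, it is twice the majority's mean absolute deviation from its median.

\begin{proposition}[\textbf{Majority Dispersion Sets the Limit}]\label{prop:disp}
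Suppose that $\kappa\lambda_A\eta<\min\{\kappa\lambda_A-1,\ 1-\kappa\lambda_B\}$, which holds for small $\eta$ whenever $\underline\alpha<\alpha<\bar\alpha$. Then
\[
\frac{(1-\kappa\eta)\,\sigma}{2\delta+2\eta}\ \le\ \theta^*\ \le\
\frac{\sigma}{2\delta-\lambda_A\eta}\Big(1-\frac{\kappa\lambda_A\eta}{1-\kappa\lambda_B}\Big)^{-1}.
\]
Hence $\theta^*=\dfrac{\sigma}{2\delta}\,(1+O(\eta))$ as $\eta\to0$, with a constant that depends only on $\delta$ and $\kappa$.
\end{proposition}

The trilemma therefore survives small heterogeneity: nearly united camps must be nearly segregated. The feed that attains the lower bound shows majority posts to the members of the majority who agree with them least. This lowers the majority's engagement, as toxic posts did in Proposition~\ref{prop:price}, but uses only civil content. The leading term does not depend on $\alpha$, on $\omega$, or on the diversity of the minority.

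\subsection{Neutral Users}

Add to the two-camp model a neutral viewpoint $N$ of mass $\lambda_N\in(0,1)$, and scale the two camps by $1-\lambda_N$. We use the distances of \citet[Section 4.2]{bao}, namely $d_{NA}=d_{NB}=0$ and $d_{AN}=d_{BN}=\frac12$. Their neutral users are never toxic, whereas we keep the common toxic fraction $x$.

\begin{proposition}[\textbf{The Required Neutral Share}]\label{prop:neutral}
Let $\underline\alpha<\alpha<\bar\alpha$.
\begin{itemize}
\item[(a)] If $\alpha\le\frac{2+\omega}{1-\omega}$, then $\theta^*>0$ for every $\lambda_N\in(0,1)$.
\item[(b)] If $\alpha>\frac{2+\omega}{1-\omega}$, then $\theta^*>0$ if and only if
\[
\lambda_N>\lambda_N^*\equiv\frac{1-\alpha/\bar\alpha}{1-\alpha/\bar\alpha+\max\{\kappa-1,\ 2/(\kappa-2)\}}.
\]
If $\lambda_N<\lambda_N^*$, every clean outcome with parity is segregated. We always have $\lambda_N^*<\frac13$, and no smaller constant works for all parameters.
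\end{itemize}
\end{proposition}

In case (a), the majority tolerates neutral posts, so the platform can divert its attention without provoking backlash. In case (b), the majority is hostile even to neutral posts, and a small neutral group becomes another minority that must be kept apart.

\subsection{Populations Without a Large Cluster}

Proposition~\ref{prop:dom}(a) gives no lower bound on openness, and its feed may depend on $\alpha$ and $\omega$. Both limitations can be removed when opinion is spread out.

\begin{proposition}[\textbf{One Feed for Every Level of Polarization}]\label{prop:plural}
Let $d$ be symmetric. Suppose that, for some $\rho\in(0,1]$ and $\mu<\frac12$, every set $\{j:d_{ij}<\rho\}$ has mass at most $\mu$. Then there is a single feed that, with $\beta=1$, yields a clean outcome with parity and
\[
\theta\ge(\tfrac12-\mu)\,\rho
\]
for every $\alpha$ and $\omega$.
\end{proposition}

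This feed is reciprocal: any two groups give each other the same total attention. It also places the audience of every creator at the same average distance, $\rho/2$. Creators are then equally well off however strongly readers react to distance.

\section{Conclusion}\label{sec:concl}

Under our assumptions, the gap in voice that \citet{bao} find in the polarized creation region cannot be closed by any clean feed that keeps the two camps in two-way contact. Contact costs creators engagement, and a united, hostile, and sufficiently large group cannot be made to bear its share of that cost. A regulator who observes unequal posting on a clean and open platform therefore cannot conclude that a different feed would have equalized it. For a platform, the results point to a different tool: exposing the majority to its own internal disagreements.

Our assumptions limit these conclusions in three ways. First, the exact trilemma uses equal toxic fractions. If the two camps have fractions $x_A$ and $x_B$ with population mean $x$, we obtain only the weaker bound $2\delta\kappa\theta\le3|x_A-x_B|/(1-x)$ for clean outcomes with parity in the polarized region (see the Appendix). Second, we exclude payments, the hiding of dislikes, and different treatment of identical creators. These instruments change Lemma~\ref{lem:acc} and may relax the trade-off. Third, parity measures how representative the posts are. It is not a welfare criterion, and several of our constructions reach it by lowering the majority's engagement.

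The model also suggests an empirical test. Among communities with two tight camps and the same majority share, those with a more divided majority should be able to sustain more cross-group exposure without a gap in posting rates.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:acc}}

(a) Multiplying \eqref{eq:u} by $V(j,NT)=(1-x)\lambda_jp_j$ gives
\[
(1-x)\lambda_jp_j\,u(j,NT)=aVR(V)\sum_i\lambda_iQ_{ij}e_{ij}=aM\lambda_jg_j(Q).
\]
Since $0<p_j<1$ for all $j$, we have $u(j,NT)=2p_j-1$ and $0<V<1$. Hence $M>0$, and both claims follow.

(b) Let $g$ be the common value of the $g_j(Q)$. Then $g=\sum_{i,j}\lambda_iQ_{ij}e_{ij}$, so $|ag|\le\frac34$. Set $\beta=1$, $\psi_{ij}(NT)=Q_{ij}/\lambda_j$, and $\psi_{ij}(T)=0$. Whatever the posting rates, $u(j,NT)=ag(1-V)\in[-\frac34,\frac34]$ for all $j$, and $u(j,T)=0$. An equilibrium therefore has a common non-toxic rate $p$, determined by $2p-1=ag\,(1-(1-x)p)$. The unique solution is
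\[
p=\frac{1+ag}{2+(1-x)ag}\in(0,1).
\]
Then $V(j,NT)=\lambda_jV$, so the attention matrix is $Q$ and \eqref{eq:budget} holds. \qed

\subsection*{Proof of Proposition~\ref{prop:tri}}

In the two-camp model,
\[
g_A=1-s_A-Q_{AB}-(\kappa-1)\frac{\lambda_B}{\lambda_A}Q_{BA},
\]
and the same holds with $A$ and $B$ exchanged. Subtracting,
\begin{equation}\label{eq:gap}
g_A-g_B=s_B-s_A+\frac{Q_{AB}}{\lambda_B}(\kappa\lambda_A-1)+\frac{Q_{BA}}{\lambda_A}(1-\kappa\lambda_B).
\end{equation}

(a) Both $\kappa\lambda_A-1$ and $1-\kappa\lambda_B$ are positive. A clean outcome that is not segregated thus has $g_A>g_B$. By Lemma~\ref{lem:acc}(a),
\[
(p_A-p_B)(2p_A+2p_B-1)>0,
\]
which excludes parity. If cross-group reach is at most one, then \eqref{eq:u} gives $u(A,NT)\ge-a(\kappa-1)\lambda_B$ and $u(B,NT)\ge-a(\kappa-1)\lambda_A$. Since $a(\kappa-1)\le\frac34$,
\[
2p_A+2p_B-1=1+u(A,NT)+u(B,NT)\ge\tfrac14 .
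\]
Hence $p_A>p_B$.

(b) Let $E_j=\sum_i\lambda_ie_{ij}$, so that $E_A=1-\kappa\lambda_B$ and $E_B=1-\kappa\lambda_A$. These numbers are nonzero and have the same sign. Put $C=(\lambda_A/E_A+\lambda_B/E_B)^{-1}$ and $Q_{ij}=C\lambda_j/E_j$. This matrix is positive and row-stochastic, its rows are equal, and $g_A=g_B=C$. Apply Lemma~\ref{lem:acc}(b).

(c) Since $\delta>0$, one of $\kappa\lambda_A-1$ and $1-\kappa\lambda_B$ is zero and the other is positive. By \eqref{eq:gap}, the entry of $Q$ that multiplies the positive one must vanish. \qed

\paragraph{Unequal toxic fractions.} With fractions $x_A$ and $x_B$, the proof of Lemma~\ref{lem:acc}(a) gives $(1-x_j)p_j(2p_j-1)=aMg_j$. Under parity, $g_j=\bar g(1-x_j)/(1-x)$, where $\bar g=\sum_j\lambda_jg_j\in[-3,1]$. So $g_A-g_B\le3|x_A-x_B|/(1-x)$. For a clean outcome in the polarized region, \eqref{eq:gap} gives $g_A-g_B\ge2\delta\kappa\theta$. This is the bound stated in Section~\ref{sec:concl}.

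\subsection*{Proof of Proposition~\ref{prop:price}}

(a) Set $g_A=g_B$ in \eqref{eq:gap}. The coefficients $\kappa\lambda_A-1$ and $1-\kappa\lambda_B$ are nonnegative and sum to $2\delta\kappa$. Also $Q_{AB}\ge\theta\lambda_B$ and $Q_{BA}\ge\theta\lambda_A$.

(b) Put $s=2\delta\kappa\theta$ and
\[
Q_{AB}=\theta\lambda_B,\quad Q_{BA}=\theta\lambda_A,\quad Q_{AA}=1-\theta\lambda_B-s,\quad Q_{BB}=1-\theta\lambda_A .
\]
By \eqref{eq:gap}, $Q$ is balanced. For small $\theta$, its openness is $\theta$, its common value $g$ lies in $[0,1]$, and $s\le2x/3$. For $m\in[0,\frac14]$, let $p(m)$ and $p_T(m)$ be the larger roots of
\[
p(2p-1)=\frac{amg}{1-x},\qquad p_T(2p_T-1)=\frac{m\,s\,NE_{AA}(T)}{x}.
\]
The right-hand sides lie in $[0,\frac38]$ and $[-\frac18,\frac18]$. Both roots are therefore real, lie in $[\frac14,\frac34]$, and are continuous in $m$. Let
\[
V(m)=(1-x)p(m)+x(1-\beta)\big(\lambda_Ap_T(m)+\tfrac12\lambda_B\big)\in(0,1).
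\]
The continuous map $m\mapsto V(m)(1-V(m))$ sends $[0,\frac14]$ into itself, so it has a fixed point $M$.

At this point take $p_A=p_B=p$, $P_c(A,T)=p_T$, and $P_c(B,T)=\frac12$. Set $\psi_{ij}(NT)=Q_{ij}V/V(j,NT)$ and $\psi_{AA}(T)=sV/V(A,T)$, and let the other weights be zero. Then \eqref{eq:budget} holds with equality, and \eqref{eq:u} gives
\[
u(j,NT)=\frac{aMg}{(1-x)p}=2p-1,\qquad u(A,T)=\frac{Ms\,NE_{AA}(T)}{xp_T}=2p_T-1,\qquad u(B,T)=0.
\]
This is the required outcome.

(c) If all attention is used, then $s_A=\sum_j\psi_{Aj}(T)V(j,T)/V\le(V(A,T)+V(B,T))/V$. Combine this with (a) and $s_B\ge0$. \qed

\subsection*{Proof of Proposition~\ref{prop:dom}}

For flows $X=(X_{ij})_{i\ne j}$, define the loss of viewpoint $j$ by
\[
b_j(X)=\sum_{k\ne j}X_{jk}-\sum_{i\ne j}e_{ij}X_{ij}.
\]
If $Q$ is row-stochastic and $X_{ij}=\lambda_iQ_{ij}$, then $b_j=\lambda_j(1-g_j(Q))$. Conversely, a small positive multiple of any $X\ge0$ arises in this way from a row-stochastic $Q$ with positive diagonal. For every $v\in\mathbb R^n$,
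\begin{equation}\label{eq:dual}
\sum_jv_jb_j(X)=\sum_{i\ne j}X_{ij}(v_i-e_{ij}v_j).
\end{equation}
Taking $v\equiv1$ shows that $Q$ is balanced if and only if
\begin{equation}\label{eq:bal}
b_j=\lambda_j\ell\ \text{ for all }j,\qquad\text{where }\ \ell=\sum_kb_k=\kappa\sum_{i\ne j}X_{ij}d_{ij}\ge0 .
\end{equation}
Call $v$ \emph{admissible} if $v_i\ge e_{ij}v_j$ for all $i\ne j$. We first describe the admissible vectors.

\medskip\noindent\emph{Step 1. If $D$ is hostile, then the vector $w$ in \eqref{eq:w}, extended by $w_D=-1$, is admissible.}

For $i\ne D$, the inequality $w_i\ge c_i$ gives both $w_i\ge e_{iD}w_D$ and $w_D\ge e_{Di}w_i$. Now let $i,j\ne D$ be distinct. If $e_{ij}\le0$, then $w_i>0\ge e_{ij}w_j$. If $e_{ij}>0$, place $i$ in front of an optimal path for $j$. If $i$ now occurs twice, delete the loop. The deleted factors lie in $(0,1]$, so the product does not fall. Hence $w_i\ge e_{ij}w_j$.

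\medskip\noindent\emph{Step 2. If $v$ is admissible and $v_D=-1$ for some $D$, then $D$ is hostile and $v_i\ge w_i$ for all $i\ne D$.}

Let $j\ne D$. Since $e_{Dj}v_j\le-1$, we have $v_j\ne0$. Suppose $v_j<0$. Admissibility gives $e_{Dj}|v_j|\ge1$ and $e_{jD}\ge|v_j|$. So $e_{Dj}$ and $e_{jD}$ are positive, with product at least one. Both are at most one, so both equal one. Then $d_{Dj}=d_{jD}=0$, contrary to distinctness.

Hence $v_j>0$ and $e_{Dj}<0$ for every $j\ne D$, so $D$ is hostile. The two admissibility conditions between $j$ and $D$ now say that $v_j\ge c_j$. Applying $v_{i_k}\ge e_{i_ki_{k+1}}v_{i_{k+1}}$ along an optimal path for $i$ gives $v_i\ge w_i$.

\medskip\noindent\emph{Part (d).} Step 1 and \eqref{eq:dual} give $b_D\le\sum_{i\ne D}w_ib_i$. Therefore
\[
\lambda_D(1-g_D)\le\sum_{i\ne D}\lambda_iw_i(1-g_i)\le\frac{\lambda_D}{\Lambda_D}\max_{i\ne D}(1-g_i).
\]

For equality, fix $i\ne D$ and an optimal path $i_0,\dots,i_m$. Let $\pi_0=1$ and $\pi_{k+1}=\pi_ke_{i_ki_{k+1}}$. Define a flow $X^i$ by $X^i_{i_ki_{k+1}}=\pi_k$ for $k<m$, together with one more nonzero entry:
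\[
X^i_{i_mD}=\pi_m\ \text{ if }c_{i_m}=-e_{i_mD},\qquad X^i_{Di_m}=\pi_mc_{i_m}\ \text{ otherwise}.
\]
In either case, the last entry adds $\pi_m$ to $b_{i_m}$ and $\pi_mc_{i_m}=w_i$ to $b_D$. The terms along the path cancel. So $b_i(X^i)=1$, $b_D(X^i)=w_i$, and all other losses are zero. For small $\xi>0$, the flow $\xi\sum_{i\ne D}\lambda_iX^i$ gives a row-stochastic $Q$ with $1-g_i=\xi$ for all $i\ne D$ and $1-g_D=\xi/\Lambda_D$.

\medskip\noindent\emph{Part (b).} A clean outcome with parity satisfies \eqref{eq:bal}. Part (d) gives $\ell\ge\Lambda\ell$, so $\ell=0$. Then $X$ is supported on pairs with $d_{ij}=0$, where $e_{ij}=1$. The equations $b_j=0$ now say that inflow equals outflow at every viewpoint. If $X\ne0$, its support contains a directed cycle, contrary to distinctness.

\medskip\noindent\emph{Part (a).} The theorem of \citet{stiemke} states that, for a real matrix $K$, either $Kz=0$ has a solution with all entries positive, or there is a vector $y$ with $K^\top y\ge0$ and $K^\top y\ne0$. Apply it to the linear map $X\mapsto b(X)-\lambda\sum_kb_k(X)$.

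In the second case, put $v_j=y_j-\sum_k\lambda_ky_k$. By \eqref{eq:dual}, the entries of $K^\top y$ are $v_i-e_{ij}v_j$. So $v$ is admissible and nonzero, and $\sum_j\lambda_jv_j=0$. It therefore has a negative coordinate, which we scale to $v_D=-1$. By Step 2, $D$ is hostile and
\[
\lambda_D=\sum_{i\ne D}\lambda_iv_i\ge\sum_{i\ne D}\lambda_iw_i .
\]
This contradicts $\Lambda<1$. So the first case holds, and after scaling it gives a balanced row-stochastic matrix with all entries positive. Apply Lemma~\ref{lem:acc}(b).

\medskip\noindent\emph{Part (c).} Take a hostile $D$ with $\Lambda_D=1$. The matrix constructed in part (d) is balanced and not diagonal, so Lemma~\ref{lem:acc}(b) gives a clean outcome with parity that is not segregated.

Next, $\sum_j\lambda_jw_j=0$. For any clean outcome with parity, \eqref{eq:dual} and \eqref{eq:bal} then give $\sum_{i\ne j}X_{ij}(w_i-e_{ij}w_j)=0$. If $\theta>0$, Step 1 forces $w_i=e_{ij}w_j$ for all $i\ne j$. Choose distinct $i,j\ne D$. Then $e_{ij}$ and $e_{ji}$ are positive with product one, so both equal one, contrary to distinctness. \qed

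\subsection*{Proof of Proposition~\ref{prop:disp}}

Write $h=\kappa-1$ and $r=\kappa\eta$. The hypothesis gives $\kappa>1/\lambda_A>1$. It also gives $r\lambda_A<1-\kappa\lambda_B<\lambda_A$, so $r<1$. Adding its two inequalities gives $\lambda_A\eta<\delta$. Within a camp, $e_{ij}\in[1-r,1]$. Across camps, $-e_{ij}\in[h-r,h]$.

\medskip\noindent\emph{Upper bound.} Take a clean outcome with parity and openness $\theta$, and let $X_{ij}=\lambda_iQ_{ij}$ for all $i,j$. Put
\[
y=\sum_{i\in A,\,j\in B}X_{ij},\qquad z=\sum_{i\in B,\,j\in A}X_{ij},\qquad L=\kappa\sum_{i,j\in A}X_{ij}d_{ij}.
\]
Summing \eqref{eq:bal} over each camp gives
\[
\lambda_A\ell\le L+y+hz,\qquad \lambda_B\ell\ge z+(h-r)y .
\]
Eliminating $\ell$,
\[
\lambda_BL\ \ge\ (\kappa\lambda_A-1-r\lambda_A)\,y+(1-\kappa\lambda_B)\,z .
\]
Both coefficients are positive, and $y,z\ge\theta\lambda_A\lambda_B$. Hence
\begin{equation}\label{eq:L}
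L\ge\kappa\lambda_A(2\delta-\lambda_A\eta)\,\theta,\qquad z\le\frac{\lambda_BL}{1-\kappa\lambda_B}.
\end{equation}

We now bound $L$ from above. For $j\in A$, let $z_j=\sum_{i\in B}X_{ij}$. Since $g_j=1-\ell\le1$,
\[
\lambda_j\ge\sum_iX_{ij}e_{ij}\ge(1-r)\sum_{i\in A}X_{ij}-hz_j .
\]
So the restriction of $(1-r)X$ to $A\times A$ has row sums at most $\lambda_i$ and column sums at most $\lambda_j+hz_j$. Removing total mass at most $hz$ brings every column sum down to at most $\lambda_j$. The row and column deficits have the same total, so we can then add mass to obtain a matrix $Y$ as in the definition of $\sigma$. The removed mass lay on pairs at distance at most $\eta$. Therefore
\[
(1-r)L\le\kappa\lambda_A\sigma+rhz .
\]
Insert the bound on $z$ from \eqref{eq:L}, and use $1+h\lambda_B/(1-\kappa\lambda_B)=\lambda_A/(1-\kappa\lambda_B)$. This gives
\[
\Big(1-\frac{r\lambda_A}{1-\kappa\lambda_B}\Big)L\le\kappa\lambda_A\sigma .
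\]
The first inequality in \eqref{eq:L} now yields the upper bound.

\medskip\noindent\emph{Leveling within a camp.} Let $C$ be a camp. Let $(f_j)_{j\in C}$ satisfy $\max f-\min f\le r$, and let $\bar f$ be its $\lambda$-weighted mean. We claim that there are a nonnegative matrix $Z$ on $C\times C$ with row sums $r$ and a number $\gamma\in[\min f,\bar f]$ such that
\begin{equation}\label{eq:level}
f_j+g_j(Z)=r+\gamma\qquad\text{for all }j\in C.
\end{equation}
If $f$ is constant, take $Z=rI$. Otherwise, for $\gamma\in[\min f,\bar f]$, define
\[
G=\sum_{i\in C}\lambda_i(f_i-\gamma)_+>0,\qquad
\bar e_j=\frac1G\sum_{i\in C}\lambda_i(f_i-\gamma)_+e_{ij}\in[1-r,1],\qquad
H_j=\frac{\lambda_j(\gamma-f_j)_+}{\bar e_j}.
\]
These are continuous in $\gamma$. At $\gamma=\min f$, we have $\sum_jH_j=0<G$. At $\gamma=\bar f$, we have $\sum_jH_j\ge\sum_j\lambda_j(\bar f-f_j)_+=G$. Choose $\gamma$ with $\sum_jH_j=G$, and set
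\[
Z_{ij}=(f_i-\gamma)_+\frac{H_j}{G}+\mathbf 1[i=j]\,\big(r-(f_i-\gamma)_+\big).
\]
This matrix is nonnegative with row sums $r$, and $g_j(Z)=(\gamma-f_j)_++r-(f_j-\gamma)_+=r+\gamma-f_j$. This proves \eqref{eq:level}.

\medskip\noindent\emph{Lower bound.} Put $\theta=(1-r)\sigma/(2\delta+2\eta)$ and $\nu=1-r-\theta$. Since $\sigma\le\eta$, we have $\nu\ge0$ and
\begin{equation}\label{eq:nu}
\nu\sigma=\theta(2\delta+2\eta-\sigma)\ge\theta(2\delta+\eta).
\end{equation}

Let $U_{ij}=\lambda_j$. Then $g_j(U)=1-\kappa\bar d_j$, where $\bar d_j=\sum_i\lambda_id_{ij}$. For $j\in A$ and $k\in B$,
\[
\bar d_j\in[\lambda_B-\lambda_B\eta,\ \lambda_B+\lambda_A\eta],\qquad
\bar d_k\in[\lambda_A-\lambda_A\eta,\ \lambda_A+\lambda_B\eta].
\]
So $g(U)$ varies by at most $r$ within each camp. Since $\lambda_A\eta<\delta$ and $2\lambda_B\le1$, we also have
\begin{equation}\label{eq:U}
0\le g_j(U)-g_k(U)\le\kappa(2\delta+\eta)\qquad(j\in A,\ k\in B).
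\end{equation}

Let $\Pi^0=I$. Let $\Pi^1$ be block diagonal, equal to the identity on $B$ and to $(Y_{ij}/\lambda_i)$ on $A$, where $Y$ attains $\sigma$. Then $g(\Pi^0)\equiv1$, and $g(\Pi^1)=1$ on $B$. On $A$, $g(\Pi^1)$ takes values in $[1-r,1]$ and has mean $1-\kappa\sigma$.

For $l\in\{0,1\}$, the vector $f^l=g(\theta U+\nu\Pi^l)$ therefore varies by at most $r$ within each camp. Apply \eqref{eq:level} in both camps to obtain a block diagonal matrix $Z^l$, and put
\[
Q^l=\theta U+\nu\Pi^l+Z^l .
\]
This matrix is row-stochastic and has openness at least $\theta$. The vector $g(Q^l)$ equals a constant $r+\gamma_A^l$ on $A$ and a constant $r+\gamma_B^l$ on $B$.

By \eqref{eq:U}, $\gamma_A^0\ge\min_Af^0\ge\max_Bf^0\ge\gamma_B^0$. On the other hand, $\gamma_A^1$ is at most the mean of $f^1$ on $A$, and $\gamma_B^1\ge\min_Bf^1$. So \eqref{eq:U} and \eqref{eq:nu} give
\[
\gamma_A^1-\gamma_B^1\le\kappa\theta(2\delta+\eta)-\kappa\nu\sigma\le0 .
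\]
Since $g$ is linear, some convex combination of $Q^0$ and $Q^1$ is balanced. Lemma~\ref{lem:acc}(b) gives $\theta^*\ge\theta$. \qed

\subsection*{Proof of Proposition~\ref{prop:neutral}}

We have $e_{NA}=e_{NB}=1$, $e_{AN}=e_{BN}=1-\kappa/2$, and $e_{AB}=e_{BA}=1-\kappa$. The viewpoints are distinct, because the only zero distances between them lead out of $N$. The condition $\alpha\le(2+\omega)/(1-\omega)$ is equivalent to $\kappa\le2$. In that case no viewpoint is hostile, and Proposition~\ref{prop:dom}(a) gives (a).

If $\kappa>2$, the hostile viewpoints are $A$ and $B$, and $\Lambda_A>\Lambda_B$ because $A$ is larger. For $D=A$, we have $c_B=\kappa-1$ and $c_N=2/(\kappa-2)$. The only positive step that avoids $A$ goes from $N$ to $B$. Thus
\[
w_B=\kappa-1,\qquad w_N=\max\{\kappa-1,\ 2/(\kappa-2)\}.
\]
It follows that $\Lambda-1$ has the sign of
\[
(1-\lambda_N)\big[(\tfrac12+\delta)-(\kappa-1)(\tfrac12-\delta)\big]-\lambda_Nw_N
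=(1-\lambda_N)(1-\alpha/\bar\alpha)-\lambda_Nw_N ,
\]
which is the sign of $\lambda_N^*-\lambda_N$. Now apply Proposition~\ref{prop:dom}(a)--(c).

Finally, $w_N\ge2$ and $1-\alpha/\bar\alpha<1$, so $\lambda_N^*<\frac13$. At $\omega=-1$ and $\alpha=\frac34$, we have $\kappa=3$ and $w_N=2$. Then $\lambda_N^*\to\frac13$ as $\delta\to\frac12$. \qed

\subsection*{Proof of Proposition~\ref{prop:plural}}

Put $\theta=(\frac12-\mu)\rho\le\frac12$ and $\bar d_j=\sum_i\lambda_id_{ij}\in[0,1]$. Define
\[
y_j=\lambda_j\big(\tfrac\rho2-\theta\bar d_j\big)\in[\mu\rho\lambda_j,\ \tfrac\rho2\lambda_j].
\]
Each set $\{j:d_{ij}<\rho\}$ has $y$-mass at most $\mu\rho/2$. Its complement has $y$-mass at least $(1-\mu)\mu\rho\ge\mu\rho/2$. So each such set carries at most half of $\sum_jy_j$.

We use the supply--demand theorem of \citet{gale} in the following form. A nonnegative matrix with row and column sums $y$, supported on a given set of allowed pairs, exists if $y(J)+y(K)\le\sum_jy_j$ whenever $J\times K$ contains no allowed pair. Allow the pairs with $d_{ij}\ge\rho$. The condition is trivial if $J$ or $K$ is empty. Otherwise, by symmetry of $d$, each of $J$ and $K$ lies in a set of the form $\{j:d_{ij}<\rho\}$, and the condition holds. Let $Y$ be the resulting matrix. Averaging it with its transpose, we may take $Y$ symmetric.

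Define $X_{ij}=\theta\lambda_i\lambda_j+Y_{ij}/d_{ij}$, where the last term is zero if $d_{ij}<\rho$. Row $i$ sums to at most $\theta\lambda_i+y_i/\rho\le\lambda_i$. Increase each $X_{ii}$ until row $i$ sums to $\lambda_i$. Since $X$ is symmetric, column $j$ sums to $\lambda_j$.

The matrix $Q_{ij}=X_{ij}/\lambda_i$ is row-stochastic and has openness at least $\theta$. Moreover,
\[
\lambda_jg_j(Q)=\lambda_j-\kappa\sum_iX_{ij}d_{ij}=\lambda_j-\kappa(\theta\lambda_j\bar d_j+y_j)=\lambda_j\Big(1-\frac{\kappa\rho}2\Big).
\]
So $Q$ is balanced for every $\kappa$. The feed $\psi_{ij}(NT)=Q_{ij}/\lambda_j$ from the proof of Lemma~\ref{lem:acc}(b) does not depend on $\alpha$ or $\omega$. \qed

\end{document}
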